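\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nav}[1]{\|#1\|_{\mathrm{av}}}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\sig}{sigmoid}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Compressive sensing thresholds for convolutional generators\\ with Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An image in the range of an un-trained convolutional generator with $N$ weights can be recovered from roughly $N$ random measurements. Heckel, who gave this guarantee, asked whether that many are necessary, and observed that random weights tend to produce simple images. We determine how many measurements such images need, up to factors polylogarithmic in the number of pixels $n$. Our generators have $d$ layers, independent Gaussian weights, channel normalization and a sigmoid output. Their width and input size are at least polylogarithmic, their depth is at least of order $\log\log n$, and their input is Gaussian noise smoothed over polylogarithmically many pixels.

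With parameterized filters the threshold is $\min\{N,n\}$, so parameter counting is tight even on average. With fixed bilinear filters and an input of $n_0$ pixels the threshold is $\min\{N,\,n_0(\pi/(\pi-1))^d\}$. For $n_0=n^{o(1)}$ the second term is $n^{0.276\ldots+o(1)}$. Above the threshold, Gaussian measurements suffice. Below it, and under inverse polynomial Gaussian noise, no choice of linear measurements and no algorithm improves on the mean squared error of a constant gray image by as much as two percent.
\end{abstract}

\section{Introduction}

We study how many linear measurements
\[
y=Ax^*+\eta\quad\in\R^m
\]
are needed to estimate an image $x^*\in\R^n$ produced by a convolutional network whose input is known and whose weights are unknown. Here $A$ is the measurement matrix and $\eta$ is noise.

Ulyanov et al.~\cite{UVL18} found that such networks are good image models without any training. Heckel and Hand~\cite{HH19} introduced an underparameterized version, the deep decoder. Heckel~\cite{Hec19} compared generators with fixed and with parameterized filters. Building on Bora et al.~\cite{BJPD17}, he showed that a generator with $N$ weights and $d$ layers admits recovery from $Nd$ Gaussian measurements, up to a logarithm. Since every layer upsamples, $d$ is itself logarithmic in $n$. Related guarantees appear in~\cite{JH19,HS20}, and for trained generators with a sigmoid output in~\cite{SPY26}.

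Section~4.3 of~\cite{Hec19} asks whether $N$ measurements are also necessary. The natural test is to draw the weights at random. The paper reports that this test fails for the deep decoder, because much smaller networks represent the resulting images well. Its Section~4.2 also reports that fixed filters give smoother reconstructions than parameterized ones. Both observations are experimental. They suggest that for typical weights the guarantee can be improved, by an amount that depends on the filters.

Existing lower bounds do not say by how much. Kamath et al.~\cite{KKP19} and Liu and Scarlett~\cite{LS19} show that the bounds of~\cite{BJPD17} are tight or nearly tight, for specially constructed generators with known weights and unknown input. Matzberger and Prochno~\cite{MP26} treat random networks, again with known weights. Jalal et al.~\cite{JKDP21} characterize the number of measurements for a general signal distribution by an approximate covering number, which then has to be computed. Jeon et al.~\cite{JZV22} give upper bounds on the rate-distortion function of random networks.

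In this paper we find the threshold for Gaussian weights, keeping the channel normalization and the output sigmoid in the model. All statements are asymptotic and hold up to factors polylogarithmic in $n$. They require the size conditions and the mildly smoothed input of Assumption~\ref{ass}. Our contributions are the following.
\begin{itemize}
\item For parameterized filters, the threshold is $\min\{N,n\}$. This case also allows white noise as input.
\item For fixed bilinear filters and an input with $n_0$ pixels, the threshold is
\[
\min\{N,\;n_0\chi^d\},\qquad \chi=\frac{\pi}{\pi-1}=1.4669\ldots
\]
Thus a layer multiplies the number of pixels by $4$ and the number of required measurements by $\chi$, until the latter reaches $N$.
\item Below these thresholds, recovery fails almost completely, even with adaptively chosen measurements and inverse polynomial noise. The same thresholds govern the length of any description of the image.
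\end{itemize}

The constant $\chi$ is known as the rate of gradient explosion in the mean field theory of batch normalization of Yang et al.~\cite{Yan19}. Poole et al.~\cite{Poo16} linked this kind of expansion to expressivity. Both works concern fully connected networks of infinite width. The finite-width analyses~\cite{DJB21,JDB22} take the width to be large compared with the batch. In our setting the batch consists of all pixels and can be far larger than the width, and each layer creates new pixels by interpolation. Moreover, for $k$ channels the Gaussian output layer alone cannot give a lower bound beyond $k$, whereas $N$ is about $k^2$. We reach $k^2$ through an inequality that bounds the predictability of a function of Gaussian weights by the spectrum of its Jacobian.

\section{Convolutional generators with random weights}

We use architectures i and ii of~\cite{Hec19}, for grayscale images with periodic boundary. Layer $i$ lives on the grid $\Omega_i=(\mathbb Z/2^iL\mathbb Z)^2$, with Euclidean torus distance $|p-q|$. The input has $n_0=L^2$ pixels and the output has $n=4^dn_0$ pixels. The $k$ channels of layer $i$ form a map $b_i\colon\Omega_i\to\R^k$, and
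\begin{equation}\label{eq:net}
b_i=k^{-1/2}\cn\big(\relu(W_i\,\U b_{i-1})\big),\qquad v(p)=\ip{\mathbf c}{b_d(p)},\qquad x^*=\sig(v).
\end{equation}
The matrix $W_i$ acts on each pixel separately. The channel normalization $\cn$ subtracts from each channel its mean over the pixels and divides by its standard deviation. A constant channel is mapped to zero. The biases and the stabilizing constant in the normalization of~\cite{Hec19} are thus set to zero.

To define $\U$, write $p\in\Omega_i$ as $2p^{(1)}+(j_1,j_2)$ with $p^{(1)}\in\Omega_{i-1}$ and parity $(j_1,j_2)\in\{0,1\}^2$. Let $p^{(2)},p^{(3)},p^{(4)}$ be the translates of $p^{(1)}$ by $(2j_1-1,0)$, $(0,2j_2-1)$ and $(2j_1-1,2j_2-1)$. Each map $p\mapsto p^{(t)}$ is a bijection from every parity class onto $\Omega_{i-1}$.
\begin{itemize}
\item \textbf{i) Fixed filters.} Here $W_i\in\R^{k\times k}$ and
\[
\U b(p)=\tfrac1{16}\big(9b(p^{(1)})+3b(p^{(2)})+3b(p^{(3)})+b(p^{(4)})\big).
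\]
This is the deep decoder with the bilinear kernel $\frac1{16}[1,3,3,1]^T[1,3,3,1]$.
\item \textbf{ii) Parameterized filters.} Here $W_i\in\R^{k\times16k}$. The vector $\U b(p)\in\R^{16k}$ has one block for each parity and each $t\in\{1,2,3,4\}$. The four blocks belonging to the parity of $p$ contain $\frac12b(p^{(t)})$, and the others are zero. This is a transposed convolution with $4\times4$ filters.
\end{itemize}
The weights $\W=(W_1,\dots,W_d,\mathbf c)$ consist of $N$ independent standard Gaussians. The input $b_0$ is independent of them and known to the estimator. Its channels are independent copies of white noise with the mean and all frequencies above $Q<L/2$ removed. Precisely, they are centered Gaussian fields with covariance $R(p-q)/k$, where $R(\Delta)$ is the average of $\cos(2\pi\ip{\nu}{\Delta}/L)$ over $\nu\in\{-Q,\dots,Q\}^2\setminus\{0\}$.

Throughout, $\alpha$ is a sufficiently large absolute constant, and
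\[
\Lambda=\log n,\qquad \sigma=\Lambda^{-\alpha}.
\]
Logarithms are natural, and $o(1)$ refers to $n\to\infty$, uniformly over the following range.

\begin{assumption}\label{ass}
We have $\Lambda^{2\alpha+1}\le k\le n$, $\;d\ge21\log\Lambda$, $\;Q\ge\Lambda^\alpha$ and $Q\ge\sigma L/2$. For architecture i we also have $Q\le\sigma L$.
\end{assumption}

The choice $Q=\lfloor\sigma L\rfloor$ with $L\ge2\Lambda^{2\alpha}$ is allowed for both architectures. It smooths the input over about $\Lambda^\alpha$ pixels in each direction. For architecture ii and odd $L$ we may also take $Q=(L-1)/2$, which is centered white noise. Define
\[
m^*=\min\{N,M\},\qquad M=\begin{cases}n_0\chi^d&\text{for architecture i,}\\ n_04^d=n&\text{for architecture ii.}\end{cases}
\]

\section{Representations of randomly generated images}

We first determine how much information is needed to describe $x^*$. Let $g$ be a standard Gaussian and put $\kappa=\E\,\sig'(g)=0.2066\ldots$ With no information at all, one can output the constant image $1/2$. Its mean squared error per pixel tends to $1/4-\kappa\approx0.0434$. This should be compared with $\kappa^2\approx0.0427$.

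\begin{theorem}\label{thm:rep}
Under Assumption~\ref{ass}, the following holds for both architectures and large $n$.
\begin{enumerate}
\item[(a)] There is a set $\mathcal N\subset\R^n$, depending only on the input, with $\log|\mathcal N|\le m^*\Lambda^3$, such that with probability $1-o(1)$,
\[
\min_{x\in\mathcal N}\|x-x^*\|_2\le\sqrt n/\Lambda .
\]
\item[(b)] Let $Y$ be any random variable with mutual information $I(\W;Y\mid b_0)\le m^*\Lambda^{-3\alpha}$. Then $\frac1n\E\|\E[v\mid Y,b_0]\|_2^2=o(1)$, and every function $\hat x$ of $(Y,b_0)$ obeys
\[
\tfrac1n\,\E\|\hat x-x^*\|_2^2\ge\kappa^2-o(1).
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix. Part (b) applies when $Y$ is the index of the best approximation of $x^*$ in a codebook. It therefore also rules out approximation by much smaller networks. Suppose a model has $N'\le m^*\Lambda^{-3\alpha-3}$ parameters of size $n^{O(1)}$ and is $n^{O(\Lambda)}$-Lipschitz in them. Rounding the parameters gives a codebook of logarithmic size $O(N'\Lambda^2)$, so even the best fit of this model has mean squared error at least $\kappa^2-o(1)$.

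The formula for architecture i arises as follows. Interpolation halves the distance between the feature vectors of neighboring pixels. A normalized random ReLU layer multiplies small distances by $\sqrt\chi$. After $d$ layers the features are nearly constant on patches of about $(4/\chi)^d$ pixels, and distant patches have well separated features. There are about $n_0\chi^d$ patches. The last $O(\log\log n)$ layers then turn separated features into values that cannot be predicted without describing either the patches or the weights.

\section{Compressive sensing}

\subsection{Matching bounds on the number of measurements}

\begin{theorem}\label{thm:cs}
Under Assumption~\ref{ass}, the following holds for both architectures.
\begin{enumerate}
\item[(a)] Let $A$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge m^*\Lambda^4$. There is an estimator that, with probability $1-o(1)$, obeys for every noise vector $\eta$
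\[
\|\hat x-x^*\|_2\le4\sqrt n/\Lambda+4\|\eta\|_2 .
\]
\item[(b)] Let $m\le m^*\Lambda^{-3\alpha-2}$, and let $\eta$ have independent centered Gaussian entries with standard deviation at least $n^{-10}$. Let the rows of $A$ have norm at most $n$. Each row may depend on the input, on earlier measurements and on independent randomness. Then every estimator obeys
\[
\tfrac1n\,\E\|\hat x-x^*\|_2^2\ge\kappa^2-o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $\hat x$ minimize $\|y-Ax\|_2$ over the set $\mathcal N$ of Theorem~\ref{thm:rep}, and let $x'\in\mathcal N$ be closest to $x^*$. With probability $1-2|\mathcal N|e^{-\Omega(m)}$, the matrix $A$ preserves the norms of all $x-x^*$, $x\in\mathcal N$, within a factor of two. Then
\[
\|\hat x-x^*\|_2\le2\|A(\hat x-x^*)\|_2\le2\|A(x'-x^*)\|_2+4\|\eta\|_2\le4\|x'-x^*\|_2+4\|\eta\|_2 .
\]
For (b), each entry of $Ax^*$ has modulus at most $n^{3/2}$. By the capacity of the Gaussian channel, each measurement carries at most $\frac12\log(1+n^{23})\le12\Lambda$ nats about $\W$, given the input, the independent randomness and the earlier measurements. Now apply the chain rule and Theorem~\ref{thm:rep}(b).
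\end{proof}

The estimator in (a) is an exhaustive search. We make no claim about gradient descent.

\subsection{When does the number of weights predict the number of measurements?}

Take $n_0=n^{o(1)}$ and an underparameterized generator with $N=n^{\beta}$, $0<\beta<1$. Since $\log_4\chi=0.2764\ldots$, the threshold of Theorem~\ref{thm:cs} is
\[
n^{\beta+o(1)}\ \text{ for parameterized filters},\qquad n^{\min\{\beta,\,0.2764\ldots\}+o(1)}\ \text{ for fixed filters}.
\]
For parameterized filters, the guarantee of~\cite{Hec19} can therefore be improved by at most logarithmic factors, even for typical weights. The same holds for the deep decoder when $\beta\le\log_4\chi$. For wider deep decoders, random weights do give simple images, as observed in~\cite{Hec19}. The saving is a factor $n^{\beta-\log_4\chi+o(1)}$ and no more.

\subsection{The roles of the normalization and of the input}

The growth $\chi^d$ is caused by the channel normalization. Suppose that $\cn$ is replaced by multiplication with $\sqrt2$ in architecture i. For centered jointly Gaussian $z,z'$, symmetry gives $2\,\E(\relu z-\relu z')^2\le\E(z-z')^2$. So layers do not expand mean squared distances; compare~\cite{HJR21}. The first argument in Section~\ref{sec:upper} then yields $\log|\mathcal N|\le n_0$, with no factor $\chi^d$.

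For architecture i our proof needs the smoothed input. An idealized normalized layer maps a pixel variance $r^2$ to $r^2+(r-1)^2/(\pi-1)$, so differences between pixel variances are not damped. This neutral direction also appears in~\cite[Thm.~3.7]{Yan19}. Repeated interpolation of white noise creates differences of constant size, and smoothing keeps them small. We do not know the threshold for architecture i with unsmoothed input.

\begin{thebibliography}{JKDP21}\small
\bibitem[BJPD17]{BJPD17} A.~Bora, A.~Jalal, E.~Price and A.~Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem[CS09]{CS09} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem[DJB21]{DJB21} H.~Daneshmand, A.~Joudaki and F.~Bach. Batch normalization orthogonalizes representations in deep random networks. arXiv:2106.03970.
\bibitem[DFS16]{DFS16} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
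\bibitem[HJR21]{HJR21} B.~Hanin, R.~Jeong and D.~Rolnick. Deep ReLU networks preserve expected length. arXiv:2102.10492.
\bibitem[Hec19]{Hec19} R.~Heckel. Regularizing linear inverse problems with convolutional neural networks. arXiv:1907.03100.
\bibitem[HH19]{HH19} R.~Heckel and P.~Hand. Deep decoder: concise image representations from untrained non-convolutional networks. \emph{ICLR}, 2019.
\bibitem[HS20]{HS20} R.~Heckel and M.~Soltanolkotabi. Compressive sensing with un-trained neural networks: gradient descent finds the smoothest approximation. arXiv:2005.03991.
\bibitem[JH19]{JH19} G.~Jagatap and C.~Hegde. Algorithmic guarantees for inverse imaging with untrained network priors. \emph{NeurIPS}, 2019.
\bibitem[JKDP21]{JKDP21} A.~Jalal, S.~Karmalkar, A.~Dimakis and E.~Price. Instance-optimal compressed sensing via posterior sampling. \emph{ICML}, 2021.
\bibitem[JZV22]{JZV22} H.~J.~Jeon, Y.~Zhu and B.~Van Roy. An information-theoretic framework for supervised learning. arXiv:2203.00246.
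\bibitem[JDB22]{JDB22} A.~Joudaki, H.~Daneshmand and F.~Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.
\bibitem[KKP19]{KKP19} A.~Kamath, S.~Karmalkar and E.~Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.
\bibitem[LT22]{LT22} T.~Liang and H.~Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. \emph{J. Amer. Statist. Assoc.}, 2022.
\bibitem[LS19]{LS19} Z.~Liu and J.~Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.
\bibitem[MP26]{MP26} S.~Matzberger and J.~Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.
\bibitem[Pis86]{Pis86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 1986.
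\bibitem[Poo16]{Poo16} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem[RZ16]{RZ16} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[SPY26]{SPY26} M.~S.~Scott, Y.~Plan and \"O.~Y{\i}lmaz. Exact signal recovery from generative priors with sigmoid output activation. arXiv:2611.05626.
\bibitem[UVL18]{UVL18} D.~Ulyanov, A.~Vedaldi and V.~Lempitsky. Deep image prior. \emph{CVPR}, 2018.
\bibitem[Yan19]{Yan19} G.~Yang, J.~Pennington, V.~Rao, J.~Sohl-Dickstein and S.~Schoenholz. A mean field theory of batch normalization. arXiv:1902.08129.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:rep}}

The letter $C$ denotes absolute constants that do not depend on $\alpha$, and $n$ is large in terms of $\alpha$. We write $\avg$ for an average over pixels or pairs of pixels, $\nav{u}^2=\avg_p\|u(p)\|^2$, and $\circ$ for the entrywise product of matrices. Note that
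\[
d+1\le\Lambda,\qquad N\le16\Lambda k^2,\qquad \zeta:=\sqrt{\Lambda/k}\le\sigma .
\]
We use Gaussian concentration and the inequalities of Hoeffding and Bernstein at failure probability $n^{-20}$. This leaves room for union bounds over layers, channels and pairs of pixels, which we take without comment.

The mean and the variance of $\relu(g)$ are $\mu_0=(2\pi)^{-1/2}$ and $s_0^2=1/(2\chi)$. We compare the network with the activation
\begin{equation}\label{eq:phi}
\phi(t)=\frac{\relu(t)-\mu_0}{s_0}=at+a\big(|t|-\sqrt{2/\pi}\big),\qquad a=\sqrt{\chi/2}<1 .
\end{equation}
For standard Gaussians $g,g'$ with correlation $\rho$, the formula of Cho and Saul~\cite{CS09} gives
\[
f(\rho):=\E\,\phi(g)\phi(g')=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho-1}{\pi-1},\qquad f'(\rho)=\chi\Big(1-\frac{\arccos\rho}{\pi}\Big).
\]
So $f$ is increasing and convex, with $f(-1)=-1/(\pi-1)$, $f(0)=0$ and $f(1)=1$. By the Hermite expansion of $\phi$, it is a probability generating function~\cite{DFS16}. In particular $|f(\rho)|\le|\rho|$.

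\subsection{Three lemmas}

The lemmas are proved in Appendix~\ref{sec:lemmas}. The first describes a single layer. Put
\[
F(u)=\big(\avg_{p,q}\ip{u(p)}{u(q)}^2\big)^{1/2}=\big\|\avg_p u(p)u(p)^T\big\|_F,\qquad \Gamma(s)=\min\Big\{\frac{\sqrt\chi\,s}{1+s},\frac15\Big\}.
\]

\begin{lemma}\label{lem:layer}
Let $u$ be a fixed vector-valued map on at most $n$ pixels. Write $r_p=\|u(p)\|$ and $\ip{u(p)}{u(q)}=r_pr_q\rho_{pq}$. Suppose that
\begin{equation}\label{eq:hyp}
\avg u=0,\qquad |\avg r_p^2-1|\le\Lambda\sigma,\qquad \max_p|r_p-1|\le\sqrt\sigma,\qquad F(u)\le\Lambda^2\sigma .
\end{equation}
Let $W$ have $k$ independent standard Gaussian rows $w_j$, and let $z_j=\ip{w_j}{u}$. Let $\mu_j$ and $s_j$ be the mean and standard deviation of $\relu(z_j)$ over the pixels, and let $b=k^{-1/2}\cn(\relu(Wu))$. With probability at least $1-2\Lambda^{-2}$, for all $j,p,q$:
\begin{enumerate}
\item[(a)] $|s_0/s_j-1|+|\mu_j-\mu_0|\le\sigma^{1/3}$;
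\item[(b)] $\|b(p)-k^{-1/2}\phi(Wu(p))\|\le\Lambda^4\sigma$;
\item[(c)] $|\ip{b(p)}{b(q)}-r_pr_qf(\rho_{pq})|\le3\Lambda^4\sigma$;
\item[(d)] $F(b)\le(1+3\sigma^{1/3})(F(u)+C\sigma)$;
\item[(e)] $(1-2\sigma^{1/3})\Gamma(s)\le\|b(p)-b(q)\|\le(1+2\sigma^{1/3})\sqrt\chi\,s$, where $s=\|u(p)-u(q)\|$.
\end{enumerate}
\end{lemma}

The second lemma describes the whole network. Let $h_i=(Q/L)(\sqrt\chi/2)^i$. In architecture i, call $p,q\in\Omega_i$ \emph{near} if $|p-q|<1/h_i$. In architecture ii, call them near if $p-q=2^i\Delta$ for some $\Delta\in\Omega_0$ with $|\Delta|<1/h_0$. The fraction of pairs that are near is at most $9/(Q^2\chi^i)$ and $9/(Q^24^i)$, respectively.

\begin{lemma}\label{lem:net}
There is an absolute constant $c_1>0$ such that the following holds with probability $1-o(1)$, for all $1\le i\le d$. The conclusions of Lemma~\ref{lem:layer} hold for $u=\U b_{i-1}$ and $b=b_i$, and $|\|b_i(p)\|-1|\le3\Lambda^5\sigma$ for all $p$. If $p,q$ are not near, then
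\[
|\ip{b_i(p)}{b_i(q)}|\le(1-c_1)\|b_i(p)\|\,\|b_i(q)\| .
\]
In architecture i, moreover, $\|b_i(p)-b_i(q)\|\le Ch_i|p-q|$ for all $p,q$.
\end{lemma}

The third lemma bounds how well a function of Gaussians can be predicted. Its proof combines the Maurey--Pisier interpolation~\cite{Pis86} with a mutual information bound on Gaussian means, as used in~\cite{RZ16}.

\begin{lemma}\label{lem:info}
Let $W$ be a standard Gaussian vector and $\Phi$ a Lipschitz map into a Euclidean space, with Jacobian $J$. Suppose that $JJ^T\preceq X+Z$ almost surely, where $X\succeq0$ and $Z$ are symmetric matrices that depend on $W$. Then, for every $Y$ jointly distributed with $W$,
\[
\E\big\|\E[\Phi(W)\mid Y]-\E\,\Phi(W)\big\|^2\le\frac{\pi^2}{4}\Big(\E\tr X+\sqrt{2\,I(W;Y)\,\E\|Z\|_F^2}\Big).
\]
\end{lemma}

\subsection{Proof of part (a)}\label{sec:upper}

We construct one set with $\log|\mathcal N|\le M\Lambda^3$ and one with $\log|\mathcal N|\le N\Lambda^3$, and use the smaller. We work on the event of Lemma~\ref{lem:net}, which does not depend on $\mathbf c$.

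In architecture i, cut $\Omega_d$ into rectangles with sides at most $1/(\Lambda^2h_d)$. Since $nh_d^2=Q^2\chi^d$, at most $C\Lambda^4Q^2\chi^d$ rectangles are needed. For $p,q$ in one rectangle,
\[
\E_{\mathbf c}(v(p)-v(q))^2=\|b_d(p)-b_d(q)\|^2\le C\Lambda^{-4}.
\]
The sigmoid is $1$-Lipschitz. By Markov's inequality, with probability $1-C\Lambda^{-2}$ the image $x^*$ is within $1/(2\Lambda)$ in $\nav{\cdot}$ of a $[0,1]$-valued image that is constant on each rectangle. Round these constants to multiples of $1/\Lambda$. This gives $\log|\mathcal N|\le C\Lambda^5Q^2\chi^d\le M$. In architecture ii we have $M=n$, and we round every pixel.

For the second set, note that all weights have modulus at most $n$ with probability $1-o(1)$. By homogeneity, $b_i=\relu(W_i'\,\U b_{i-1})+\beta_i$, where $W_i'$ has rows $w_j/(s_j\sqrt k)$ and $\beta_i$ has entries $-\mu_j/(s_j\sqrt k)$. By Lemma~\ref{lem:layer}(a), $x^*$ is thus the output of a network without normalization that has at most $2N$ parameters, all in $[-n,n]$. With probability $1-o(1)$ we have $\max_p\|b_0(p)\|\le2$. Each layer multiplies norms and perturbations by at most $n^C$, so the output is $n^{Cd}$-Lipschitz in these parameters. As in~\cite{Hec19}, a grid in parameter space gives $\log|\mathcal N|\le CNd\Lambda\le N\Lambda^3$.

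\subsection{Proof of part (b)}

\paragraph{Step 1: a proxy for the last layers.}
Let $T=\lceil20\log\Lambda\rceil$ and $\ell=d-T\ge1$. Then $C^T\le\Lambda^{C'}$ with an absolute constant $C'$, which we may assume small compared with $\alpha$. Define $\bar\U e(p)=e(p^{(1)})$ in architecture i and $\bar\U=\U$ in architecture ii. In both cases $\bar\U$ preserves $\nav{\cdot}$ and maps fields of unit vectors to fields of unit vectors. Put
\[
e_\ell(p)=\frac{b_\ell(p)}{\|b_\ell(p)\|},\qquad e_i(p)=\frac{\phi(W_i\,\bar\U e_{i-1}(p))}{\|\phi(W_i\,\bar\U e_{i-1}(p))\|}\quad(\ell<i\le d),
\]
where $0/0$ is read as a fixed unit vector.

Let $\delta_i=\max_p\|b_i(p)-e_i(p)\|$. With probability $1-o(1)$, Lemma~\ref{lem:net} holds and $\|W_i\|\le6\sqrt k$ for all $i$. Then $\delta_\ell\le3\Lambda^5\sigma$ and $\|\U b_{i-1}(p)-\bar\U e_{i-1}(p)\|\le\delta_{i-1}+C\sigma$. As $\phi$ is Lipschitz, Lemma~\ref{lem:layer}(b) and the bound on $\|b_i(p)\|$ give $\delta_i\le C\delta_{i-1}+C\Lambda^5\sigma$. Hence $\delta_d\le C^T\Lambda^5\sigma=o(1)$. Since $\nav{b_d}\le1$ always, the image $\bar v=\ip{\mathbf c}{e_d}$ obeys
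\begin{equation}\label{eq:proxy}
\E\nav{v-\bar v}^2=\E\nav{b_d-e_d}^2=o(1).
\end{equation}

\paragraph{Step 2: separating the layers.}
By~\eqref{eq:phi}, we have $e_i=a\mathcal L_ie_{i-1}+ae_i^\perp+e_i^{\rm err}$, where
\[
\mathcal L_ie=k^{-1/2}W_i\,\bar\U e,\qquad e_i^\perp=k^{-1/2}\big(|W_i\,\bar\U e_{i-1}|-\sqrt{2/\pi}\big).
\]
The term $e_i^{\rm err}$ accounts for the rescaling to unit length, so $\E\nav{e_i^{\rm err}}^2\le C/k$. The linear map $\mathcal P_ie=\ip{\mathbf c}{\mathcal L_d\cdots\mathcal L_{i+1}e}$ depends only on the weights after layer $i$. It satisfies $\E\nav{\mathcal P_ie}^2=\nav e^2$ for every fixed $e$. For a fixed integer $S$ and large $n$,
\begin{equation}\label{eq:unroll}
\bar v=a^S\,\mathcal P_{d-S}e_{d-S}+\sum_{i=d-S+1}^da^{d-i}\,\mathcal P_i\big(ae_i^\perp+e_i^{\rm err}\big).
\end{equation}
The first term has mean square $a^{2S}$, and the terms with $e_i^{\rm err}$ have mean square $o(1)$.

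Expanding the operators $\bar\U$ writes $\mathcal P_ie_i^\perp$ as a sum of at most $16^S$ images. Each is supported on one residue class modulo $2^{d-i}$, where it equals $p\mapsto\ip{\gamma}{e_i^\perp(\iota(p))}$. Here $\iota$ is a composition of maps $p\mapsto p^{(t)}$, so it maps the uniform distribution to the uniform distribution. The vector $\gamma$ is obtained by applying to $\mathbf c$ at most $S-1$ independent $k\times k$ Gaussian blocks from later layers, each scaled by at most $k^{-1/2}$. Each block multiplies the largest fourth moment of a coordinate by at most $3$, so $\E\gamma_j^4\le3^S$.

Let $\W_{-i}$ denote all weights except $W_i$. We will show, for each such $i$ and $\gamma$, that
\begin{equation}\label{eq:goal}
\E\nav{\E[\ip{\gamma}{e_i^\perp}\mid Y,b_0,\W_{-i}]}^2=o(1).
\end{equation}
By Jensen's inequality, the same then holds without $\W_{-i}$ in the conditioning. Together with \eqref{eq:proxy} and \eqref{eq:unroll}, this gives $\limsup\E\nav{\E[v\mid Y,b_0]}^2\le a^{2S}$. Since $S$ is arbitrary and $a<1$, the first claim of (b) follows.

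\paragraph{Step 3: the Gram matrices.}
Let $K_j$ be the Gram matrix of the vectors $e_j(p)$. The Gram matrix of $\bar\U e_j$ is $\mathcal GK_j$. Here $\mathcal GK(p,q)=K(p^{(1)},q^{(1)})$ in architecture i. In architecture ii, $\mathcal GK(p,q)=\frac14\sum_tK(p^{(t)},q^{(t)})$ if $p,q$ have the same parity, and it is zero otherwise. Define $\bar K_\ell=K_\ell$ and $\bar K_j=f(\mathcal G\bar K_{j-1})$, with $f$ applied entrywise.

By Bernstein's inequality, $K_j$ and $f(\mathcal GK_{j-1})$ differ entrywise by at most $C\zeta$. The function $f$ is $\chi$-Lipschitz. Hence, with probability $1-o(1)$, the matrices $K=\mathcal GK_{i-1}$ and $\bar K=\mathcal G\bar K_{i-1}$ on $\Omega_i$ obey
\begin{equation}\label{eq:K}
\max_{p,q}|K(p,q)-\bar K(p,q)|\le C^T\zeta=o(1).
\end{equation}

For $j\ge\ell$ we call certain pairs in $\Omega_j$ \emph{far}. In architecture i, these are the pairs whose ancestors in $\Omega_\ell$ under $p\mapsto p^{(1)}$ are not near. In architecture ii, they are the pairs that are not near. A far entry of $\mathcal GK'$ is zero or an average of far entries of $K'$. Since $Q\ge\sigma L/2$, the fraction of pairs that are not far is at most $C4^T\sigma^{-2}/M$.

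We now expand by degree, as in the branching process view of compositional kernels~\cite{LT22}. Let $P(\theta)=\sum_t\pi_t\theta^t$ be a probability generating function. Say that a matrix has \emph{profile} $P$ if it equals $\sum_tH_t$, where $H_t\succeq0$, the diagonal entries of $H_t$ equal $\pi_t$, and its far entries have modulus at most $\pi_t(1-c_1)^t$.

On the event of Lemma~\ref{lem:net}, $K_\ell$ has profile $P(\theta)=\theta$. The map $\mathcal G$ preserves profiles. Applying a probability generating function $\tilde f$ entrywise changes the profile $P$ into $\tilde f(P)$. This follows by expanding the powers, collecting terms of equal total degree, and using the Schur product theorem. So the profile $P$ of $\bar K$ is an iterate of $f$ of order $i-1-\ell\ge T-S$.

We have $f(1/2)<0.43$. By convexity, $1-f(\theta)\ge1.14(1-\theta)$ on $[1/2,1]$ and $f(\theta)\le0.86\,\theta$ on $[0,1/2]$. The iterates of $1-\Lambda^{-2}$ therefore fall below $1/2$ within $\lceil16\log\Lambda\rceil$ steps, and then decay geometrically. Thus
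\[
\varepsilon:=4P(1-\Lambda^{-2})=o(1).
\]
Since $(1-\Lambda^{-2})^{\Lambda^2}\ge1/4$, the terms with $t\le\Lambda^2$ sum to a matrix $X_1\succeq0$ with diagonal at most $\varepsilon$. The far entries of $\bar K-X_1$ have modulus at most $(1-c_1)^{\Lambda^2}\le\zeta$.

The function $f_{\rm sgn}(\rho)=\frac2\pi\arcsin\rho$ is also a probability generating function, and $f_{\rm sgn}(\theta)\le\theta$ on $[0,1]$. So $f_{\rm sgn}(\bar K)$ splits in the same way. Call its low-degree part $X_1'$.

\paragraph{Step 4: proof of~\eqref{eq:goal}.}
Condition on $b_0$ and $\W_{-i}$, and consider the Lipschitz map
\[
\Phi(W_i)=|\Omega_i|^{-1/2}\big(\ip{\gamma}{e_i^\perp(p)}\big)_{p\in\Omega_i}.
\]
It has mean zero, because the $\bar\U e_{i-1}(p)$ are unit vectors. Let $z_j$ be the $j$-th channel of $W_i\,\bar\U e_{i-1}$, and let $\tau=(k^{-1}\sum_j\gamma_j^4)^{1/2}$. Then $\E\tau^2\le3^S$, and the Jacobian obeys
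\[
JJ^T=\frac{\tau}{|\Omega_i|}\,K\circ K',\qquad K'(p,q)=\frac1{k\tau}\sum_{j=1}^k\gamma_j^2\sgn z_j(p)\sgn z_j(q).
\]
The conditional mean of $K'$ is $\lambda f_{\rm sgn}(K)$, where $\lambda=\|\gamma\|^2/(k\tau)\le1$. The squares of the coefficients $\gamma_j^2/(k\tau)$ sum to $1/k$. By Hoeffding's inequality, $K'$ is entrywise within $C\zeta$ of its mean. Let $\mathcal E$ be the event that this bound, \eqref{eq:K} and Lemma~\ref{lem:net} all hold. It has probability $1-o(1)$.

On $\mathcal E$, put $X_2=\lambda X_1'$, $Z_1=K-X_1$ and $Z_2=K'-X_2$. All entries of $Z_1$ and $Z_2$ have modulus at most $2$. The far entries of $\bar K$ have modulus at most $1-c_1$, and $f_{\rm sgn}$ is Lipschitz away from $\pm1$. By Step~3, the far entries of $Z_1$ and $Z_2$ therefore have modulus at most $C^T\zeta$. For $\alpha$ large,
\[
\avg_{p,q}(Z_1\circ Z_2)(p,q)^2\le\frac{C4^T\Lambda^{2\alpha}}{M}+\frac{C^{T}\Lambda^2}{k^2}\le\frac{\Lambda^{3\alpha-1}}{m^*}.
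\]
Since $X_1\circ X_2\succeq0$, we have
\[
K\circ K'\preceq(X_1\circ K'+K\circ X_2)+Z_1\circ Z_2 .
\]
The matrix in parentheses is positive semidefinite with diagonal at most $2\varepsilon$. So on $\mathcal E$ we have $JJ^T\preceq X+Z$ with $X\succeq0$, $\tr X\le2\varepsilon\tau$ and $\|Z\|_F^2\le\tau^2\Lambda^{3\alpha-1}/m^*$. Off $\mathcal E$ we take $Z=0$ and $X=JJ^T$, which has trace at most $\tau$.

By the chain rule, $I(W_i;Y\mid b_0,\W_{-i})\le m^*\Lambda^{-3\alpha}$. Apply Lemma~\ref{lem:info} conditionally, and average over the conditioning with the Cauchy--Schwarz inequality. The left side of~\eqref{eq:goal} is then at most
\[
\frac{\pi^2}{4}\,3^{S/2}\Big(2\varepsilon+\sqrt{1-\Pr(\mathcal E)}+\sqrt{2/\Lambda}\Big)=o(1).
\]

\paragraph{Step 5: the sigmoid.}
Given $b_d$, the pixel $v(p)$ is Gaussian with variance $\|b_d(p)\|^2$. By Lemma~\ref{lem:net} and $\nav{b_d}\le1$, we get $\E\avg(x^*v)\to\E[g\,\sig(g)]=\kappa$. Clipping only reduces the error, so we may assume $\hat x\in[0,1]^n$. Then $\E\avg(\hat xv)=\E\avg(\hat x\,\E[v\mid Y,b_0])=o(1)$. Since $\E\nav v^2\le1$,
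\[
\E\nav{x^*-\hat x}^2\ge\big(\E\avg((x^*-\hat x)v)\big)^2=\kappa^2-o(1).
\]
This proves the theorem. The error $1/4-\kappa$ of the gray image follows in the same way from $(\sig-1/2)^2=1/4-\sig'$.

\section{Proofs of the lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:layer}}

\paragraph{The normalizing constants.}
The point of this step is that $\mu_j$ and $s_j$ fluctuate on the scale $F(u)$, although their Lipschitz constants are only bounded by $F(u)^{1/2}$. The reason is that $\avg z_j=0$.

Write $z_j(p)=r_pg_p$. If a centered function $H$ has no linear Hermite term, then $|\E H(g_p)H(g_q)|\le\rho_{pq}^2\,\E H(g)^2$. Since $\avg z_j=0$, we have $\mu_j=\frac12\avg r_p|g_p|$. Its variance is therefore at most $CF(u)^2$. Its mean is $\mu_0\avg r_p$, and
\[
2|\avg r_p-1|=\big|\avg r_p^2-1-\avg(r_p-1)^2\big|\le2\Lambda\sigma .
\]
Next let $t_j=\avg\relu(z_j)^2$, and write $\relu(g)^2=\frac12+\sqrt{2/\pi}\,g+H(g)$ with $H$ as above. Using $\avg z_j=0$ again,
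\[
t_j=\tfrac12\avg r_p^2+\sqrt{2/\pi}\,\avg\,(r_p-1)z_j(p)+\avg r_p^2H(g_p).
\]
The last two terms are centered, with variances at most $\sigma F(u)$ and $CF(u)^2$. Altogether,
\begin{equation}\label{eq:second}
\E\big[(\mu_j-\mu_0)^2+(t_j-\tfrac12)^2\big]\le C\Lambda^4\sigma^2 .
\end{equation}

We have $s_j^2=t_j-\mu_j^2$. By~\eqref{eq:second}, the medians of $\mu_j$ and $s_j$ are within $C\Lambda^2\sigma$ of $\mu_0$ and $s_0$. Both are Lipschitz functions of $w_j$ with constant $\|\avg uu^T\|^{1/2}\le\Lambda\sqrt\sigma$. Gaussian concentration bounds their deviations by $C\Lambda^{3/2}\sqrt\sigma$, which proves (a).

Given (a), we have $|s_j-s_0|\le C(|t_j-\frac12|+|\mu_j-\mu_0|)$. By \eqref{eq:second} and Markov's inequality, outside a further event of probability $\Lambda^{-2}$,
\[
\frac1k\sum_j\big[(\mu_j-\mu_0)^2+(s_j-s_0)^2\big]\le C\Lambda^6\sigma^2 .
\]
Put $\tilde b=k^{-1/2}\phi(Wu)$. The $j$-th entry of $\sqrt k\,(b(p)-\tilde b(p))$ has modulus at most $C(1+|z_j(p)|)(|\mu_j-\mu_0|+|s_j-s_0|)$. Since $\max_{j,p}|z_j(p)|\le C\sqrt\Lambda$, this proves (b).

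\paragraph{Inner products.}
The identity $\phi(rg)=r\phi(g)+(r-1)\mu_0/s_0$ gives
\begin{equation}\label{eq:kernel}
\E\,\phi(z_j(p))\phi(z_j(q))=r_pr_qf(\rho_{pq})+\frac{(r_p-1)(r_q-1)}{\pi-1}.
\end{equation}
By Bernstein's inequality and~\eqref{eq:hyp}, $\ip{\tilde b(p)}{\tilde b(q)}$ is within $C\sigma$ of $r_pr_qf(\rho_{pq})$. With (b), this proves (c). Since $|f(\rho)|\le|\rho|$, it also gives $F(\tilde b)\le F(u)+C\sigma$.

Now $b=D(\tilde b-\avg\tilde b)$ with $D=\operatorname{diag}(s_0/s_j)$. Centering decreases the second moment matrix in the positive semidefinite order, so it does not increase $F$. Hence $F(b)\le\|D\|^2F(\tilde b)$, which is (d).

\paragraph{Distances.}
Write $\rho=\rho_{pq}$ and $\tilde s^2=\E\|\tilde b(p)-\tilde b(q)\|^2$. By~\eqref{eq:kernel},
\[
\tilde s^2=\chi(r_p-r_q)^2+2r_pr_q(1-f(\rho)),\qquad s^2=(r_p-r_q)^2+2r_pr_q(1-\rho).
\]
By convexity, $(1-f(\rho))/(1-\rho)$ is at most $\chi$ and at least $\max\{\chi/2,f'(\rho)\}$. Also $\arccos\rho\le\frac\pi2\sqrt{2-2\rho}\le0.55\,\pi s$. Therefore
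\[
\chi s^2\max\{\tfrac12,\,1-0.55s\}\le\tilde s^2\le\chi s^2 .
\]
For $s\le1/4$ this gives $\tilde s\ge\sqrt\chi\,s/(1+s)$. For $s\ge1/4$ it gives $\tilde s\ge a/4>1/5$. So $\tilde s\ge\Gamma(s)$.

Since $|\phi(z_j(p))-\phi(z_j(q))|\le2a|z_j(p)-z_j(q)|$, Bernstein's inequality shows that $\|\tilde b(p)-\tilde b(q)\|^2$ is within $C\sigma s^2\le C\sigma\tilde s^2$ of $\tilde s^2$. Finally $b(p)-b(q)=D(\tilde b(p)-\tilde b(q))$, and (e) follows from (a). \qed

\subsection{Proof of Lemma~\ref{lem:net}}

We prove by induction on $i$ that $\avg b_i=0$ and
\begin{equation}\label{eq:ind}
|\nav{b_i}^2-1|\le C\sigma,\quad |\|b_i(p)\|-1|\le3(i+1)\Lambda^4\sigma,\quad F(b_i)\le C(i+1)(1+3\sigma^{1/3})^i\sigma .
\end{equation}
For architecture i we add three geometric statements. Let $\nabla$ denote a first difference in either coordinate direction, and let $\psi(t)=t/(1+5t)$. For an absolute constant $c_0\in(0,1]$,
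\begin{align}
\|\nabla b_i(p)\|&\le7(1+1/\Lambda)^ih_i,\tag{G1}\\
\|\nabla\nabla b_i(p)\|&\le\Lambda^{-4}h_i,\tag{G2}\\
\|b_i(p)-b_i(q)\|&\ge\omega_i\,\psi(h_i|p-q|),\qquad \omega_i=c_0(1-1/\Lambda)^i\ge c_0/4.\tag{G3}
\end{align}
Mixed differences are included in (G2), and $h_i\le\sigma$ in this architecture. Each induction step fails with conditional probability at most $3\Lambda^{-2}$. The total failure probability is thus $O(1/\Lambda)$.

\paragraph{The input.}
Any fixed linear combination of the vectors $b_0(p)$ is an isotropic Gaussian vector in $\R^k$. Its norm is within a factor $1\pm C\sigma$ of its root mean square. In particular, by polarization, $\ip{b_0(p)}{b_0(q)}$ is within $C\sigma$ of $R(p-q)$. We have $\avg R^2=((2Q+1)^2-1)^{-1}\le\sigma^2$, and the zero frequency is absent. This gives $\avg b_0=0$ and~\eqref{eq:ind}.

The first and second differences have root mean square at most $2\pi h_0$ and $(2\pi h_0)^2$, which gives (G1) and (G2). The normalized Dirichlet kernel $(2Q+1)^{-1}\sum_{|\nu|\le Q}\cos(2\pi\nu t)$ has modulus at most $1-C^{-1}\min\{1,Q^2t^2\}$ for $|t|\le1/2$. Consequently
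\begin{equation}\label{eq:R}
1-R(\Delta)\ge C^{-1}\min\{1,h_0^2|\Delta|^2\},\qquad |R(\Delta)|\le1-C^{-1}\ \text{ if }|\Delta|\ge1/h_0 .
\end{equation}
The first inequality gives (G3).

\paragraph{The step for~\eqref{eq:ind}.}
Let $u=\U b_i$. Each map $p\mapsto p^{(t)}$ is a bijection on every parity class. So $\avg u=0$, and $F(u)\le F(b_i)\le\Lambda^2\sigma$ by Jensen's inequality. In architecture i, (G1) gives $\|u(p)-b_i(p^{(1)})\|\le C\sigma$. In architecture ii, $\|u(p)\|^2$ is the average of the four numbers $\|b_i(p^{(t)})\|^2$. In both cases \eqref{eq:hyp} holds, so Lemma~\ref{lem:layer} applies.

The normalization gives $\avg b_{i+1}=0$ and $\nav{b_{i+1}}=1$. Part (c) with $p=q$ gives $|\|b_{i+1}(p)\|-\|u(p)\||\le2\Lambda^4\sigma$, and part (d) bounds $F(b_{i+1})$. This proves~\eqref{eq:ind} for $i+1$.

\paragraph{Interpolation in architecture i.}
In one dimension, $u(2t)=\frac14(3b(t)+b(t-1))$ and $u(2t+1)=\frac14(3b(t)+b(t+1))$. Hence
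\[
\nabla u(2t)=\tfrac14\big(\nabla b(t-1)+\nabla b(t)\big),\qquad \nabla u(2t+1)=\tfrac12\nabla b(t).
\]
By taking tensor products, every first difference of $u$ is $1/2$ times a convex combination of adjacent first differences of $b_i$ in the same direction. The same holds for second differences with the factor $1/4$. Write $h=h_i$. We claim that
\begin{equation}\label{eq:interp}
\|u(p)-u(q)\|\ge(1-C\Lambda^{-2})\,\omega_i\,\psi(h|p-q|/2).
\end{equation}

Suppose first that $|p-q|\ge\Lambda^2$. We have $|p^{(1)}-q^{(1)}|\ge|p-q|/2-1$, and $\psi$ is increasing and $1$-Lipschitz. By (G1) and (G3), the left side of~\eqref{eq:interp} is at least $\omega_i\psi(h|p-q|/2)-Ch$. This suffices because $\psi(h\Lambda^2/2)\ge h\Lambda^2/4$.

Suppose next that $q=p+\Delta$ with $\Delta\in\mathbb Z^2$ and $|\Delta|<\Lambda^2$. Let $G$ be the $k\times2$ matrix of first differences of $b_i$ at $p^{(1)}$. By (G2), the first differences of $b_i$ within distance $2\Lambda^2$ of $p^{(1)}$ are within $C\Lambda^{-2}h$ of the corresponding columns of $G$. Summing along lattice paths shows that both $2(u(q)-u(p))$ and $b_i(p^{(1)}+\Delta)-b_i(p^{(1)})$ are within $C\Lambda^{-2}h|\Delta|$ of $G\Delta$. Since $L\ge2\Lambda^2$, (G3) bounds the norm of the second vector from below by $\omega_ih|\Delta|(1-5h\Lambda^2)$. This proves~\eqref{eq:interp}.

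\paragraph{The step for (G1) and (G3).}
Statement (G1) for $i+1$ follows from the upper bound in Lemma~\ref{lem:layer}(e). For (G3), note that $\Gamma$ is increasing and concave with $\Gamma(0)=0$. So $\Gamma(\theta s)\ge\theta\,\Gamma(s)$ for $\theta\in[0,1]$. Since $5\sqrt\chi>6$,
\[
\Gamma(\psi(t))=\min\Big\{\frac{\sqrt\chi\,t}{1+6t},\frac15\Big\}\ge\psi(\sqrt\chi\,t).
\]
Now combine \eqref{eq:interp} with the lower bound in Lemma~\ref{lem:layer}(e), and use $(1-2\sigma^{1/3})(1-C\Lambda^{-2})\ge1-1/\Lambda$.

\paragraph{The step for (G2).}
Let $z_j$ be the channels of $W_{i+1}u$. Fix a second difference at a pixel $p$. It involves $p$ and at most three other pixels. If $z_j$ does not change sign on them, then $|\nabla\nabla\relu(z_j)|\le|\nabla\nabla z_j|$.

Otherwise $|z_j|\le Ch\sqrt\Lambda$ on all these pixels, because all first differences of $z_j$ are at most $Ch\sqrt\Lambda$. By Hoeffding's inequality, the fraction of channels with $|z_j(p)|\le C\sigma\sqrt\Lambda$ is $O(\sigma\sqrt\Lambda)$. We also have $k^{-1/2}\|W_{i+1}\nabla\nabla u(p)\|\le(1+C\sigma)\Lambda^{-4}h/4$. With Lemma~\ref{lem:layer}(a) and $1/s_0=\sqrt{2\chi}$, we obtain
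\[
\|\nabla\nabla b_{i+1}(p)\|\le(1+o(1))\sqrt{2\chi}\,\frac{\Lambda^{-4}h}{4}+C\Lambda\sqrt\sigma\,h=\Big(\frac1{\sqrt2}+o(1)\Big)\Lambda^{-4}h_{i+1}.
\]
This completes the induction.

\paragraph{Separation.}
In architecture i, (G1) gives the stated Lipschitz bound. If $p,q$ are not near, then (G3) gives $\|b_i(p)-b_i(q)\|\ge c_0/24$. The norms are $1+o(1)$, so the cosine of the angle between the two vectors is bounded away from $1$. By Lemma~\ref{lem:layer}(c), it is also at least $f(-1)-o(1)\ge-1/2$.

In architecture ii, define $R_i(2^i\Delta)=|R(\Delta)|$ for $\Delta\in\Omega_0$, and let $R_i$ vanish elsewhere on $\Omega_i$. The inner product $\ip{\U b_i(p)}{\U b_i(q)}$ is zero unless $p,q$ have the same parity. In that case it is an average of inner products of $b_i$ at offset $(p-q)/2$. By induction, Lemma~\ref{lem:layer}(c) and $|f(\rho)|\le|\rho|$ give
\[
|\ip{b_i(p)}{b_i(q)}|\le R_i(p-q)+3(i+1)\Lambda^4\sigma .
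\]
The second inequality in~\eqref{eq:R} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

Let $W'$ be a copy of $W$ that is independent of $(W,Y)$. Put $W_\theta=W\sin\theta+W'\cos\theta$ and $V_\theta=W\cos\theta-W'\sin\theta$. For each $\theta$, these are independent standard Gaussian vectors. By the theorems of Rademacher and Fubini, almost surely
\[
\Phi(W)-\Phi(W')=\int_0^{\pi/2}J(W_\theta)V_\theta\,d\theta .
\]
Take the conditional expectation given $Y$, and let $\xi=\E[V_\theta\mid Y,W_\theta]$. By the inequalities of Minkowski and Jensen, it suffices to show for each $\theta$ that
\begin{equation}\label{eq:theta}
\E\|J(W_\theta)\xi\|^2\le\E\tr X+\sqrt{2\,I(W;Y)\,\E\|Z\|_F^2}.
\end{equation}

A distribution with mean $\xi$ has relative entropy at least $\|\xi\|^2/2$ with respect to the standard Gaussian. Hence
\[
\E\|\xi\|^2\le2I(V_\theta;Y\mid W_\theta)\le2I((W,W');Y)=2I(W;Y).
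\]
Let $\Sigma=\E[\xi\xi^T\mid W_\theta]$. Then $0\preceq\Sigma\preceq\mathrm{Id}$ by Jensen's inequality. Evaluate $J,X,Z$ at $W_\theta$, and write $J=(JJ^T)^{1/2}O$ with $\|O\|\le1$. The matrix $\Sigma'=O\Sigma O^T$ obeys $0\preceq\Sigma'\preceq\mathrm{Id}$ and $\|\Sigma'\|_F^2\le\tr\Sigma'\le\tr\Sigma$. Therefore
\[
\E\big[\|J\xi\|^2\mid W_\theta\big]=\tr(JJ^T\Sigma')\le\tr(X\Sigma')+\tr(Z\Sigma')\le\tr X+\|Z\|_F\sqrt{\tr\Sigma}.
\]
Taking expectations and using the Cauchy--Schwarz inequality gives~\eqref{eq:theta}. \qed

\end{document}
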